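# The Computational Value of Observed Compliance: Lower Bounds for Logistic Prescription Effect Models under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The compliance-aware estimator (C-IPE) of Rahier et al. predicts an individual prescription effect by multiplying a fitted compliance by a fitted treatment effect. Its known benefit is to shrink the variance in proportion to the compliance rate. We show that the benefit can be far larger when the competing estimator must run in polynomial time.

Let compliance and outcomes be logistic in the degree-$k$ features of $d$ Gaussian covariates, for a fixed $k\ge2$. Let compliance have mean at most $\bar\gamma$ and peak at most $\Gamma\le1/2$, with $\bar\gamma\le\Gamma/d^2$ inverse polynomial in $d$. Up to logarithms and factors $d^{O(k)}$, C-IPE needs $1/\bar\gamma$ records. An estimator that does not see the intake needs $1/(\Gamma\bar\gamma)$ records if its running time is unlimited. Under the Learning with Errors (LWE) assumption, it needs $\Gamma^{2k}/\bar\gamma^{2k+2}$ records in polynomial time, in the worst case, even to improve on predicting zero. These exponents are sharp for detecting an effect.

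For two plain logistic regressions with an arbitrary covariate law, LWE gives a gap that is superpolynomial in the dimension, the inverse compliance and the bit size of the coefficients. For two halfspaces, we prove an unconditional superpolynomial statistical query lower bound, which holds even at 99% compliance.

## 1 Introduction

In a randomized trial with non-compliance, an individual with covariates $X$ receives a prescription $P$, may or may not take the treatment ($T$), and has an outcome $Y$. Targeting decisions rest on the Individual Prescription Effect (IPE)
$$\tau(x)=\mathbb E[Y\mid X=x,P=1]-\mathbb E[Y\mid X=x,P=0].\tag{1}$$

Rahier et al. (2020) give conditions under which $\tau$ is the compliance times the effect of intake, and they estimate the two factors separately. They analyse one stratum with compliance $\gamma$, a bounded positive relative effect and an outcome rate bounded away from one. There, their C-IPE estimator has $O(\gamma)$ times the variance of the direct estimator. Their experiments fit each factor by logistic regression on second-order features. They close by asking about high-dimensional covariates, and whether representation learning could discover the factorization unaided.

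We study both questions by comparing C-IPE with *blind* estimators, which see $(X,P,Y)$ but not $T$. A blind estimator may know that $\tau$ factorizes and know the model for each factor. Statistically, it then loses only a factor of the inverse peak compliance. Computationally, it can lose much more, as Table 1 shows.

**Table 1.** Worst-case number of records needed to reach a small constant fraction of the worst-case error of the zero predictor, for degree-$k$ logistic models with Gaussian covariates. Logarithms and factors $d^{O(k)}$ are omitted. The last row assumes LWE and an inverse-polynomial $\bar\gamma\le\Gamma/d^2$.

| Estimator | General case | $k=2,\ \Gamma=1/2$ |
|---|---|---|
| C-IPE, polynomial time | $1/\bar\gamma$ | $\bar\gamma^{-1}$ |
| Blind, unlimited time | $1/(\Gamma\bar\gamma)$ | $\bar\gamma^{-1}$ |
| Blind, polynomial time | at least $\Gamma^{2k}/\bar\gamma^{2k+2}$ | at least $\bar\gamma^{-6}$ |

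This paper makes three contributions.

1. A correctly specified logistic model whose IPE has almost no low-frequency content (Section 4.1).
2. The bounds of Table 1, and a polynomial-time test that attains the exponents of the last row (Section 4.2).
3. Superpolynomial lower bounds when both factors are linear models of non-Gaussian covariates, one under LWE and one unconditional for statistical queries (Section 5).

All our hard examples have effects of both signs among the treated.

## 2 Related work

Three lines of research are close to ours: the use of observed compliance, the hardness of learning halfspaces, and lattice-based lower bounds for Gaussian data.

First, Deng et al. (2021) use one-sided triggering records to reduce the variance of intention-to-treat estimates. Jiang et al. (2022) develop efficiency theory under principal ignorability, and Della Penna et al. (2016) use compliance in bandits. These works, like that of Rahier et al., concern statistical precision. A simple computational separation follows from learning parity with noise: if the treated outcome is a parity, then recording $T$ removes the noise. That example relies on exact algebra and does not concern regression models. Diakonikolas, Gao, Kane, Lafferty and Pensia (2025) prove a statistical query bound for contaminated noiseless linear regression that is quadratic in the inverse fraction of clean data.

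Second, a halfspace effect observed under non-compliance is a halfspace with covariate-dependent label noise. Such problems are known to be hard (Diakonikolas and Kane, 2022; Diakonikolas, Kane, Manurangsi and Ren, 2022; Tiegel, 2023). We borrow their use of a polynomial in one hidden direction, which builds on Diakonikolas, Kane and Stewart (2017). In those results the noise need not follow a simple model, whereas ours is a second logistic regression or halfspace. The superpolynomial bounds of Daniely and Vardi (2021) and Tiegel (2024) for intersections need a growing number of halfspaces. The bound of Diakonikolas, Ma, Ren and Tzamos (2025) for two halfspaces covers only correlational queries. To our knowledge, the bounds of Section 5 are new for a correctly specified model with two units. Our labels are noisy, so we do not settle the learnability of a noiseless intersection of two halfspaces.

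Third, Bruna et al. (2021) introduced continuous LWE, and Song et al. (2021) deduced that periodic neurons are hard to learn. We use the lifting of LWE samples to Gaussian covariates due to Gupte et al. (2022). Our link function has a single bump, so a periodic construction does not suffice. The added step is to draw a fresh frequency for every record. Damian et al. (2024) give lower bounds for general Gaussian single-index models, against statistical queries and low-degree polynomials. Our reduction covers all polynomial-time algorithms.

## 3 Framework

**Notations.** Let $\sigma(u)=1/(1+e^{-u})$ and $\hat\phi(\xi)=\int\phi(t)e^{-2\pi i\xi t}dt$. The positive constants $c,C$ are universal, and $c_k,C_k$ depend only on $k$. They may change between occurrences. We write $X'$ for an independent copy of $X$.

### 3.1 Non-compliance setting

**Definition 1 (Logistic prescription model).** The covariates $X$ have known features $H(X)\in\mathbb R^N$ with $\mathbb E H_j(X)^2\le1$. The other variables are generated in order by
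$$P\sim\mathrm{Bern}(1/2),\qquad T\sim\mathrm{Bern}(P\,\gamma(X)),\qquad Y\sim\mathrm{Bern}(\mu_T(X)).$$
Each of $\gamma,\mu_0,\mu_1$ has the form $\sigma(\langle w,H(x)\rangle)$ with $\|w\|_\infty\le B$, where $B\ge2$.

For $0<\bar\gamma\le\Gamma\le1/2$, the class $\mathcal L$ consists of these models with $\mathbb E\gamma(X)\le\bar\gamma$ and $\gamma(X)\le\Gamma$ almost surely.

For $k\ge2$, the subclass $\mathcal G_k$ takes $X\sim\mathcal N(0,I_d)$ and lets $H$ be the orthonormal Hermite basis of degree at most $k$, so that $N=\binom{d+k}{k}$. It takes $B=C_k\bar\gamma^{-k}$, with $C_k$ large enough for Lemma 2.

These models satisfy the causal assumptions of Rahier et al., and $k=2$ gives the functional form used in their experiments. Their factorization reads
$$\tau=\gamma\,(\mu_1-\mu_0).$$
In particular $|\tau|\le\Gamma$ and $\mathbb E\tau^2\le\Gamma\bar\gamma$. The variable $D=(2P-1)(2Y-1)$ satisfies $\mathbb E[D\mid X]=\tau(X)$.

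We use the population versions of their two metrics:
$$\mathrm{PEHE}(f)=\mathbb E(f(X)-\tau(X))^2,\qquad \mathcal A(f)=\tfrac12\mathbb E\big[\tau(X)\,\mathrm{sign}(f(X)-f(X'))\big].$$
Here $\mathcal A(f)$ is the area under the uplift curve of $f$ minus that of a random ranking ($\Delta$AUUC). By symmetrization, it is maximized at $f=\tau$, with value $\frac14\mathbb E|\tau(X)-\tau(X')|$.

### 3.2 Computational setting

An estimator receives $n$ i.i.d. records and the parameters of the class. It is *efficient* if both training and prediction take polynomial time. Real numbers are read to polynomially many bits.

**Assumption 1 (LWE).** Let $\chi$ be the law of $\mathcal N(0,d)$ rounded to the nearest integer. For any fixed integer $m\ge2$, let $q$ be the least prime above $d^m$, and draw $s\sim\chi^d$. Consider polynomially many independent pairs
$$(a,\ b=\langle a,s\rangle+e \bmod q),\qquad a\text{ uniform on }\mathbb Z_q^d,\quad e\sim\chi.$$
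Every randomized polynomial-time algorithm distinguishes them from uniform pairs with advantage $o(1)$ as $d\to\infty$.

This is the standard assumption with polynomial modulus. It is supported by the quantum reduction of Regev (2009) from worst-case lattice problems. The short-secret form is due to Applebaum et al. (2009).

Our lower bounds on $\mathcal G_k$ under LWE concern the following regime. The degree $k$ is fixed and $d\to\infty$. The sequences $\bar\gamma,\Gamma,n$ are computable in time polynomial in $d$, and
$$d^{-O(1)}\le\bar\gamma\le\Gamma/d^2.\tag{2}$$
The critical sample size is
$$n_\star=\frac{\Gamma^{2k}}{(\bar\gamma\,d\log d)^{2k+2}}.\tag{3}$$

## 4 Proposed Construction

### 4.1 Definition and basic properties

We concentrate compliance on a thin slab and let the effect change sign across it. Set
$$g(t)=\frac{\sigma(\operatorname{logit}\Gamma-t^2)}{\Gamma}=\frac{e^{-t^2}}{1-\Gamma+\Gamma e^{-t^2}}\in[e^{-t^2},2e^{-t^2}].$$

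**Lemma 1.** *For every $k\ge2$ and $0<\Gamma\le1/2$, there is a polynomial $p$ of degree $k$, with coefficients bounded by $C_k$, such that $\phi=g\tanh(p/2)$ satisfies*
$$\|\hat\phi\|_1\le\tfrac14,\qquad|\hat\phi(\xi)|\le C_k\min(|\xi|^k,|\xi|^{-2}),\qquad\int_{-1}^1\phi^2\ge c_k.$$

Let $\delta=\bar\gamma/(3\Gamma)$. For $s\in\mathbb R^d$ with $d/2\le\|s\|\le2d$, define the model $M_s$ by
$$t(x)=\frac{\langle s,x\rangle}{\delta d},\qquad\gamma(x)=\Gamma g(t(x)),\qquad\mu_1(x)=\sigma(p(t(x))),\qquad\mu_0=\tfrac12.\tag{4}$$
The null model $M_0$ has $\gamma\equiv\bar\gamma$ and $\mu_0=\mu_1=1/2$.

**Lemma 2.** *The model $M_s$ belongs to $\mathcal G_k$. Its IPE is $\tau(x)=\frac\Gamma2\phi(t(x))$, and $\mathbb E\tau^2\ge c_k\Gamma\bar\gamma$.*

Intuitively, the intake records reveal the slab, and an ordinary regression on the treated then recovers the effect. Without those records, the positive and negative effects nearly cancel in any average that is not aligned with the slab. All proofs are in the appendix.

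### 4.2 Sample size properties

We start with the first two rows of Table 1, which follow from standard likelihood arguments.

**Proposition 1.** *Let $r=N\log(nNB)/n$.*

1. *A C-IPE estimator formed from three logistic regressions runs in time polynomial in $(n,N,\log B)$. On every model of $\mathcal L$, with probability at least $0.9$,*
$$\mathrm{PEHE}(\hat\tau)\le C\Gamma r,\qquad\mathcal A(\tau)-\mathcal A(\hat\tau)\le C(\sqrt{\bar\gamma r}+r).$$
2. *A blind estimator with unlimited time has $\mathrm{PEHE}\le Cr$ with probability at least $0.9$ on every model of $\mathcal L$.*
3. *If $n\le c/\bar\gamma$, every estimator has $\mathrm{PEHE}\ge c_k\Gamma\bar\gamma$ with probability at least $1/3$ on some model of $\mathcal G_k$. For blind estimators, the same holds whenever $n\le c/(\Gamma\bar\gamma)$.*

The next lemma is the main step toward the last row.

**Lemma 3.** *Assume LWE, regime (2) and $n=o(n_\star)$. Draw $s\sim\chi^d$ conditioned on $d/2\le\|s\|\le2d$. Every polynomial-time test distinguishes $n$ records $(X,P,Y)$ of $M_s$ from $n$ such records of $M_0$ with advantage $o(1)$.*

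**Proposition 2.** *Assume LWE, regime (2) and $n=o(n_\star)$, and fix $\varepsilon>0$. For every efficient blind estimator $\hat\tau$ and all large $d$, there is a model in $\mathcal G_k$ with $\mathbb E\tau^2\ge c_k\Gamma\bar\gamma$ and $\mathcal A(\tau)\ge c_k\bar\gamma$ on which, with probability $1-o(1)$,*
$$\mathrm{PEHE}(\hat\tau)\ge(1-\varepsilon)\,\mathbb E\tau^2\qquad\text{and}\qquad\mathcal A(\hat\tau)\le\varepsilon\,\mathcal A(\tau).$$

Below $n_\star$, such an estimator is essentially no better than predicting zero or ranking at random. For detection, the exponents cannot be raised.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$, and consider testing $\tau\equiv0$ against $\mathbb E\tau^2\ge\varepsilon\Gamma\bar\gamma$ on $\mathcal G_k$. An efficient blind test has both error probabilities at most $0.1$ whenever*
$$n\ge C_k\,N\,\frac{\Gamma^{2k}}{(\varepsilon\bar\gamma)^{2k+2}}.$$
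*Under LWE and regime (2), if $\varepsilon\le c_k$ and $n=o(n_\star)$, no efficient blind test does so for large $d$.*

**Remark 1.** Up to logarithms and $d^{O(k)}$, the ratio of the last row of Table 1 to the first is
$$\frac1{\bar\gamma}\left(\frac{\Gamma}{\bar\gamma}\right)^{2k}.$$
The first factor is the gain found by Rahier et al. The second reflects heterogeneity of compliance, which a single stratum cannot exhibit.

For example, take $k=2$, $\Gamma=1/2$ and $\bar\gamma=d^{-m}$ for an integer $m\ge3$. Then C-IPE succeeds with $O(d^{m+2}\log d)$ records. Under LWE, efficient blind estimators fail with $o(d^{6m-6}/\log^6d)$ records.

## 5 Consequences for Linear Models

The class $\mathcal L$ allows any covariate law with bounded second moments. We may therefore treat the features themselves as covariates, so that every regression is linear in its input. This removes any fixed limit on the exponent.

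**Proposition 4.** *Assume LWE and fix a rational $a>0$. Consider $\mathcal L$ with $H(x)=x$, $\Gamma=1/2$ and $\bar\gamma=N^{-a}$. No blind estimator reaches $\mathrm{PEHE}\le\varepsilon\bar\gamma$ with probability $1/2$, for every model and every $\varepsilon>0$, in time polynomial in $(N,1/\bar\gamma,1/\varepsilon,\log B)$. This holds even when $\mu_0=1/2$ is known.*

By Proposition 1, C-IPE does meet this requirement. The dependence on $\log B$ matters, since Proposition 4 does not exclude a running time polynomial in $B$.

Our last result needs no cryptographic assumption. A *statistical query* (SQ) algorithm asks for expectations of $[-1,1]$-valued functions of a record. It receives them up to an adversarial error, called the tolerance (Kearns, 1998).

**Proposition 5.** *Let $N$ exceed a universal constant, let $0<\bar\gamma\le0.99$, and set*
$$R=\left(\frac{\log N}{\bar\gamma}\right)^{c\log N}.$$
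*There are a known covariate law on $\mathbb R^N$ and a family of models*
$$\gamma(x)=\mathbf 1\{\langle w,x\rangle>0\},\qquad\mu_1(x)=\mathbf 1\{\langle w',x\rangle>0\},\qquad\mu_0=\tfrac12,$$
*with $\mathbb E\gamma=\bar\gamma$ and $\mathbb E\tau^2=\bar\gamma/4$, such that the following holds. Every blind SQ algorithm making at most $R$ queries of tolerance $1/R$ has, for some model and some valid answers,*
$$\mathrm{PEHE}(\hat\tau)\ge\bar\gamma/4-2/R$$
*with probability at least $1-2/R$.*

With $T$ observed, two linear programs find consistent halfspaces. The VC bound of Blumer et al. (1989) gives each an error probability $O(N\log n/n)$, so C-IPE has PEHE of that order. Without $T$, 1% of non-compliance already forces SQ complexity $N^{\Omega(\log\log N)}$. At $\bar\gamma=1/N$, the bound is $N^{\Omega(\log N)}$.

## 6 Conclusion and Future Work

Observed compliance reduces the fitting of a product to three convex problems. Under LWE, for the second-order logistic models used with C-IPE, this can be worth a factor $\bar\gamma^{-5}$ in sample size, up to a fixed power of the dimension. In the worst case, efficient representation learning cannot recover this gain without intake records, even when all the causal assumptions hold.

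We leave open (i) whether efficient blind estimation on $\mathcal G_k$ attains the exponents that we show to be sharp for detection, (ii) whether comparable gaps exist for nonnegative effects, and (iii) whether Proposition 4 holds at constant mean compliance.

## A Proofs

We use the following fact twice. For $\pm1$ variables with means $u$ and $v$, the Kullback–Leibler divergence is at most the chi-square divergence, which equals $(u-v)^2/(1-v^2)$.

### A.1 Lemma 1

**Proof.** For a polynomial $p$ of degree at most $k$, let $|p|$ be the Euclidean norm of its coefficients, and put
$$J(p)=\int g(t)\log\cosh(p(t)/2)\,dt.$$
We have $\frac13\min(|u|,u^2)\le\log\cosh u\le u^2/2$. Since $e^{-t^2}\le g\le2e^{-t^2}$, compactness of $\{|p|=1\}$ gives
$$J(p)\ge c_k\min(|p|,|p|^2),\qquad J(\beta t^k)\le C_k\beta^2,$$
uniformly in $\Gamma$.

Hence $J$ has a minimizer $p$ among polynomials whose coefficient of $t^k$ is $\beta>0$. For small $\beta$, it satisfies $\beta\le|p|\le C_k\beta$. Differentiating in the other coefficients gives
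$$\int\phi(t)\,t^j\,dt=0,\qquad0\le j<k.\tag{5}$$

The functions $|\phi|$ and $|\phi''|$ are at most $C_k\beta(1+|t|)^{2k+2}e^{-t^2}$. Thus $|\hat\phi(\xi)|\le C_k\beta\min(1,\xi^{-2})$. Fix $\beta$, depending only on $k$, small enough that $\|\hat\phi\|_1\le1/4$.

By (5) and Taylor's formula,
$$|\hat\phi(\xi)|\le\frac{(2\pi|\xi|)^k}{k!}\int|t|^k|\phi(t)|\,dt\le C_k|\xi|^k.$$

Finally, $g\ge1/e$ on $[-1,1]$, and $p$ lies in a compact set that excludes zero and does not depend on $\Gamma$. This gives $\int_{-1}^1\phi^2\ge c_k$. ∎

### A.2 Lemma 2

**Proof.** The formula for $\tau$ follows from $\sigma(u)-\frac12=\frac12\tanh(u/2)$. Clearly $\gamma\le\Gamma$.

The variable $t(X)$ is centered Gaussian with standard deviation in $[1/(2\delta),2/\delta]$. Its density is at most $2\delta/\sqrt{2\pi}$ everywhere and at least $c\delta$ on $[-1,1]$. Therefore
$$\mathbb E\gamma\le2\Gamma\sqrt\pi\cdot\frac{2\delta}{\sqrt{2\pi}}\le\bar\gamma,\qquad\mathbb E\tau^2\ge c_k\Gamma^2\delta=c_k\Gamma\bar\gamma/3.$$

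Each logit is a polynomial of degree at most $k$. Its Hermite coefficients are bounded by its $L^2$ norm, which is at most $\log(1/\Gamma)+C_k\delta^{-k}\le C_k\bar\gamma^{-k}$. ∎

### A.3 Proposition 1

**Proof.**

**1. A likelihood inequality.** Let $\mathcal W$ be the grid of mesh $1/(100nN)$ in $[-B,B]^N$. Then $\log(100|\mathcal W|^3)\le Cnr$.

By Markov's inequality, $\sum_i\|H(X_i)\|_1\le100nN$ with probability at least $0.99$. The logistic log-likelihood is 1-Lipschitz in the logit. On this event, rounding coefficients to $\mathcal W$ changes the total log-likelihood of a regression by at most 1.

Consider a binary regression on the records with $S=1$, for some indicator $S$. Let $\pi$ be its true success probability and $\ell$ its log-likelihood. For a candidate $\pi'$, set
$$h_{\pi'}^2=\tfrac12\Big[(\sqrt{\pi'}-\sqrt\pi)^2+(\sqrt{1-\pi'}-\sqrt{1-\pi})^2\Big]\ge\tfrac18(\pi'-\pi)^2.$$
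Then $\mathbb E\,e^{(\ell(\pi')-\ell(\pi))/2}=(1-\mathbb E[Sh_{\pi'}^2])^n$. For a finite set $\mathcal F$ of candidates, Markov's inequality and a union bound give, with probability at least $0.99$,
$$n\,\mathbb E[Sh_{\pi'}^2]\le\tfrac12(\ell(\pi)-\ell(\pi'))+\log(100|\mathcal F|)\quad\text{for all }\pi'\in\mathcal F.\tag{6}$$

**2. The C-IPE estimator.** Regress $T$ on the records with $P=1$. Regress $Y$ separately on those with $T=1$ and those with $T=0$. Each log-likelihood is concave, so the ellipsoid method maximizes it over $[-B,B]^N$ to within 1 in polynomial time. Round the result to $\mathcal W$.

Each fit has log-likelihood at least that of the truth minus 2. Given $X$, the three selection probabilities are $1/2$, $\gamma/2$ and at least $1/2$. Replace $\hat\gamma$ by $\min(\hat\gamma,\Gamma)$, which moves it closer to $\gamma$. By (6), the function
$$\zeta=|\sqrt{\hat\gamma}-\sqrt\gamma|+\sqrt\gamma\,\big(|\hat\mu_1-\mu_1|+|\hat\mu_0-\mu_0|\big)$$
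satisfies $\mathbb E\zeta^2\le Cr$ with probability at least $0.96$.

For $\hat\tau=\hat\gamma(\hat\mu_1-\hat\mu_0)$ we have $|\hat\tau-\tau|\le(\sqrt{\hat\gamma}+\sqrt\gamma)\zeta$. Hence
$$\mathrm{PEHE}(\hat\tau)\le4\Gamma\,\mathbb E\zeta^2,\qquad\mathbb E|\hat\tau-\tau|\le\mathbb E[(2\sqrt\gamma+\zeta)\zeta]\le C(\sqrt{\bar\gamma r}+r).$$
Replacing $\tau$ by $\hat\tau$ in the definition of $\mathcal A$ changes each value by at most $\frac12\mathbb E|\hat\tau-\tau|$, and $\hat\tau$ maximizes the modified criterion. So $\mathcal A(\tau)-\mathcal A(\hat\tau)\le\mathbb E|\hat\tau-\tau|$.

**3. The blind estimator.** Maximize the likelihood of $Y$ given $(X,P)$ over $\mathcal W^3$. For each record, this likelihood is a sum over $T$ of products of two logistic terms. Rounding the true coefficients therefore costs at most 2 in total log-likelihood. By (6) with $S=1$, both terms of (1) are estimated with mean squared error at most $Cr$.

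**4. Lower bounds.** Compare $M_s$ with the same model with $p$ replaced by $-p$. Their effects are $\tau$ and $-\tau$, so any predictor has PEHE at least $\mathbb E\tau^2$ for one of them.

The two models differ only on treated records. The full samples are therefore at total variation distance at most $n\bar\gamma$.

Since $|2\tau|\le1/8$, the blind samples have divergence at most $Cn\,\mathbb E\tau^2\le Cn\Gamma\bar\gamma$.

Under the stated conditions, the relevant total variation distance is at most $1/3$, using Pinsker's inequality in the blind case. The estimator then fails with probability at least $1/3$ on one of the two models. ∎

### A.4 Lemma 3

**Proof.** We remove the low frequencies of $\phi$, and then simulate the remaining ones from LWE samples.

**1. Removing low frequencies.** Let $\xi_0=\delta d\log d$ and $\vartheta(\xi)=\arg\hat\phi(\xi)$. Define
$$\phi_+(t)=2\int_{\xi_0}^\infty|\hat\phi(\xi)|\cos(2\pi\xi t+\vartheta(\xi))\,d\xi.$$
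By Fourier inversion and Lemma 1,
$$|\phi|,|\phi_+|\le\tfrac14,\qquad\|\phi-\phi_+\|_\infty\le C_k\xi_0^{k+1}.$$

Under $M_s$ we have $\mathbb E[2Y-1\mid X,P]=P\,\Gamma\phi(t(X))$. Let $M_s^+$ be the law of $(X,P,Y)$ with $\phi_+$ in place of $\phi$. The divergence between samples of size $n$ from these two laws is at most
$$C_k\,n\,\Gamma^2\xi_0^{2k+2}\le C_k\,n/n_\star=o(1).$$
By Pinsker's inequality, it suffices to prove the lemma for $M_s^+$.

**2. From an LWE pair to a record.** Since $n$ is polynomial in $d$, we may choose the modulus in Assumption 1 so that $q\ge nd^2$. Given a pair $(a,b)$, proceed as follows.

- Draw $P\sim\mathrm{Bern}(1/2)$. If $P=1$, draw $\xi$ from the sub-probability density $2\Gamma|\hat\phi(\xi)|$ on $[\xi_0,\infty)$.
- If $P=0$ or no $\xi$ is drawn, output $X\sim\mathcal N(0,I_d)$ and an independent fair $Y$.
- Otherwise, set $\lambda=\xi/(\delta d)\ge\log d$. Set $v=(a+U)/q\bmod\mathbb Z^d$, with $U$ uniform on $[-\frac12,\frac12)^d$. Draw $X$ from $\mathcal N(0,I_d)$ conditioned on $\lambda X\equiv v\bmod\mathbb Z^d$. Draw $2Y-1\in\{\pm1\}$ with mean $\cos(2\pi b/q+\vartheta(\xi))$.

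This procedure does not use $s$.

**3. Law of the record.** The point $v$ is uniform on the torus. For a standard normal $Z$, the density of $\lambda Z\bmod1$ at $u$ is
$$1+2\sum_{j\ge1}e^{-2\pi^2\lambda^2j^2}\cos(2\pi ju).$$
Hence, for every $\xi\ge\xi_0$, the output $X$ is within total variation distance $Cd\,e^{-2\pi^2\log^2d}=d^{-\omega(1)}$ of $\mathcal N(0,I_d)$.

Suppose first that $(a,b)$ is uniform. The cosine averages to zero over $b$, so $Y$ is fair and independent of $(X,P)$. The record is within $d^{-\omega(1)}$ of $M_0$.

Suppose now that $(a,b)$ is an LWE pair with $d/2\le\|s\|\le2d$. Because $s$ is an integer vector,
$$\frac bq\equiv\langle v,s\rangle+\frac{e-\langle U,s\rangle}q\equiv\xi\,t(X)+\frac{e-\langle U,s\rangle}q\pmod1.$$
The last fraction has expected absolute value $O(d/q)$. Dropping it changes the law of the record by $O(d/q)$ in total variation. After that, $Y$ depends only on $(\xi,X)$.

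Replace $X$ by an exact Gaussian independent of $\xi$, and integrate over $\xi$. The conditional mean of $2Y-1$ given $X$ and $P=1$ becomes $\Gamma\phi_+(t(X))$. The record is thus within $O(d/q)+d^{-\omega(1)}$ of $M_s^+$.

**4. Running time.** It is enough to implement step 2 with total variation error $O(1/(nd))$ per record. Since $|\hat\phi(\xi)|\le C_k\xi^{-2}$, frequencies above $nd$ can be dropped. The others can be placed on a polynomially fine grid.

The polynomial $p$ minimizes a function of $k$ variables that is strongly convex on a bounded set, uniformly in $\Gamma$. Grid search and one-dimensional quadrature therefore give $\hat\phi$ to any inverse-polynomial accuracy in polynomial time.

Given $v$, the coordinates of $\lambda X$ are independent shifted discrete Gaussians of polynomial width. They can be sampled by enumeration after discarding a negligible tail.

**5. Wrap up.** Given $s$, the $n$ records are independent, so the errors of steps 3 and 4 sum to $o(1)$. For $s\sim\chi^d$, Chebyshev's inequality gives $\|s\|/d\to1$ in probability. Conditioning on the norm therefore also costs $o(1)$. A test with non-vanishing advantage, composed with step 2, would contradict Assumption 1. ∎

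### A.5 Proposition 2

**Proof.** Under $M_s$, we have $|\tau|\le\Gamma$ and $|\mathbb E\tau|\le\bar\gamma$. With Lemma 2, this gives
$$\mathcal A(\tau)=\tfrac14\mathbb E|\tau(X)-\tau(X')|\ge\frac{\operatorname{Var}\tau(X)}{4\Gamma}\ge\frac{c_k\Gamma\bar\gamma-\bar\gamma^2}{4\Gamma}.$$
By (2), this is at least $c_k\bar\gamma$ for large $d$, after decreasing $c_k$.

Say that $\hat\tau$ *succeeds* if it violates one of the two displayed conclusions. Let $h_1$ be $\hat\tau(X)/\Gamma$ clipped to $[-1,1]$, and let $h_2=\mathrm{sign}(\hat\tau(X)-\hat\tau(X'))$. Clipping does not increase PEHE, so
$$\mathrm{PEHE}(\hat\tau)\ge\mathbb E\tau^2-2\Gamma\,\mathbb E[h_1\tau],\qquad\mathcal A(\hat\tau)=\tfrac12\mathbb E[h_2\tau].$$
Success therefore implies $\mathbb E[h_jD]=\mathbb E[h_j\tau]\ge\kappa\bar\gamma$ for some $j$, where $\kappa>0$ depends only on $k$ and $\varepsilon$.

We now build a test. Train $\hat\tau$ on $n$ records. Average $h_1D$ and $h_2D$ over $n'=\lceil\bar\gamma^{-2}\log d\rceil$ further records, simulating a fresh $X'$ for each. Reject if either average exceeds $\kappa\bar\gamma/2$.

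By Chebyshev's inequality, the test rejects with probability $o(1)$ under $M_0$. Under $M_s$, given success, it rejects with probability $1-o(1)$.

By (2),
$$n_\star\bar\gamma^2=\frac{(\Gamma/\bar\gamma)^{2k}}{(d\log d)^{2k+2}}\ge\frac{d^{2k-2}}{(\log d)^{2k+2}}.$$
Since $k\ge2$, we get $n+n'=o(n_\star)$. Lemma 3 then shows that the success probability, averaged over $s$, is $o(1)$. For each $d$, choose an $s$ whose success probability is at most this average. ∎

### A.6 Proposition 3

**Proof.** The lower bound follows from Lemmas 2 and 3.

For the upper bound, we use the inequality of Carbery and Wright (2001). If $Q$ is a polynomial of degree at most $k$ and $\mathbb EQ(X)^2=1$ for a standard Gaussian $X$, then
$$\mathbb P(|Q(X)|\le u)\le C_0k\,u^{1/k}\quad\text{for all }u>0,$$
where $C_0$ is universal.

Under the alternative, $\mathbb E|\tau|\ge\mathbb E\tau^2/\Gamma\ge\varepsilon\bar\gamma$. Let $Q$ be $\operatorname{logit}\mu_1-\operatorname{logit}\mu_0$, normalized in $L^2$. It has the same sign as $\tau$. With $u=(\varepsilon\bar\gamma/(2C_0k\Gamma))^k$,
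$$\mathbb E[\tau Q]=\mathbb E|\tau||Q|\ge u\big(\mathbb E|\tau|-\Gamma\,\mathbb P(|Q|\le u)\big)\ge u\,\varepsilon\bar\gamma/2=:\theta.$$
Since $H$ is orthonormal, $\|\mathbb E[DH(X)]\|\ge\theta$. Under the null, this vector is zero.

Its empirical version has mean squared error at most $N/n$. Reject when the empirical norm exceeds $\theta/2$. Both error probabilities are at most $4N/(n\theta^2)$, which gives the claim. ∎

### A.7 Proposition 4

**Proof.** Suppose that such an estimator runs in time, and hence uses a number of records, at most $(N\log B/(\varepsilon\bar\gamma))^m$. Fix $k\ge\max(2,3/a)$ with $a(k+1)>m(2+a)$.

Apply the estimator to the feature vectors $H(X)$ of the models $M_s$, with $\Gamma=1/2$, $N=\binom{d+k}k\asymp d^k$ and $\bar\gamma=N^{-a}$. Regime (2) holds for large $d$, and $\log B=O(\log N)$. By Lemma 2, a small constant $\varepsilon$ makes the promised PEHE at most $\frac12\mathbb E\tau^2$.

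The estimator then uses $O(N^{m(2+a)})$ records and time polynomial in $d$. For large $d$ we have $d\log d\le N^{a/2}$, so
$$n_\star\ge4^{-k}N^{a(k+1)}.$$
The number of records is thus $o(n_\star)$. This contradicts Proposition 2, whose hard models are of the form $M_s$ and have $\mu_0=1/2$. ∎

### A.8 Proposition 5

**Proof.**

**1. The family.** Let $k=\lfloor\log_4N\rfloor$ and $G\sim\mathcal N(0,I_k)$. Let $X$ list the $\binom{2k}k\le N$ monomials of $G$ of degree at most $k$, padded with zeros.

For a standard normal $Z$, choose $\delta$ with $\mathbb P(|Z|<\delta)=\bar\gamma$. Since $\bar\gamma\le0.99$, we have $\delta\le3\bar\gamma$.

Let $U_k$ be the Chebyshev polynomial given by $U_k(\cos\alpha)=\sin((k+1)\alpha)/\sin\alpha$. For a unit vector $u$, write $z=\langle u,G\rangle$ and set
$$\gamma=\mathbf 1\{\delta^2-z^2>0\},\qquad\mu_1=\mathbf 1\{U_k(z/\delta)>0\}.$$
Both are halfspaces in $X$. Almost surely, the IPE is $f_u/2$, where
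$$f_u=f(\langle u,G\rangle),\qquad f(z)=\mathbf 1\{|z|<\delta\}\,\mathrm{sign}\,U_k(z/\delta).$$

**2. Pairwise correlations.** The square wave $\mathrm{sign}\sin((k+1)\alpha)$ has only frequencies divisible by $k+1$. It is therefore orthogonal on $[0,\pi]$ to $\sin((j+1)\alpha)$ for $j<k$. Substituting $z=\delta\cos\alpha$ shows that $\int f(z)z^jdz=0$ for $j<k$.

By Taylor's formula, $F(y)=\int f(z)e^{-iyz}dz$ satisfies $|F(y)|\le2\delta(\delta|y|)^k/k!$.

Let $\rho=\langle u,u'\rangle$ with $1-|\rho|\ge\eta^2>0$. Fourier inversion of the bivariate normal density gives
$$\mathbb E[f_uf_{u'}]=\frac1{4\pi^2}\iint F(y)F(y')\,e^{-(y^2+2\rho yy'+y'^2)/2}\,dy\,dy'.$$
The exponential is at most $e^{-\eta^2(y^2+y'^2)/2}$. Using $(\mathbb E|Z|^k)^2\le k!$, we obtain
$$|\mathbb E[f_uf_{u'}]|\le\frac2\pi\Big(\frac\delta\eta\Big)^{2k+2}\frac{(\mathbb E|Z|^k)^2}{k!^2}\le\frac{(\delta/\eta)^{2k+2}}{k!}.$$
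Put $A=\sqrt k/\delta\ge\sqrt k/(3\bar\gamma)$ and $\eta^2=1/A$. Since $k!\ge(k/e)^k$, the last bound is at most $\epsilon_0:=3\sqrt k\,(e/A)^k$.

**3. Packing.** Let $\mathcal U$ be a maximal set of unit vectors with $1-|\langle u,u'\rangle|\ge\eta^2$ for distinct members.

Balls of radius $\varrho=\sqrt2\eta$ around the points $\pm u$ cover the sphere. Balls of radius $2\varrho$ then cover the shell $\{1-\varrho\le\|y\|\le1\}$. Comparing volumes gives $2|\mathcal U|(2\varrho)^k\ge\varrho$, so
$$|\mathcal U|\ge\tfrac14(A/8)^{(k-1)/2}.$$

For large $N$, uniformly in $\bar\gamma$, we have $|\mathcal U|^{-1}+\epsilon_0\le A^{-k/3}$ and $A\ge(\log N/\bar\gamma)^{1/3}$. A small universal $c$ therefore ensures $|\mathcal U|^{-1}+\epsilon_0\le R^{-4}$.

**4. Wrap up.** We finish with the usual SQ-dimension argument (Blum et al., 1994). The Gram matrix of $(f_u)_{u\in\mathcal U}$ has operator norm at most $1+|\mathcal U|\epsilon_0$. So for any $|h|\le1$, the average of $(\mathbb E[f_uh])^2$ over a uniform $u\in\mathcal U$ is at most $R^{-4}$. By Markov's inequality,
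$$\mathbb P_u\big(|\mathbb E[f_uh]|>1/R\big)\le R^{-2}.\tag{7}$$

For a query $\psi(X,P,Y)$, put $h(x)=\frac14(\psi(x,1,1)-\psi(x,1,0))$. The expectation of $\psi$ under model $u$ differs by $\mathbb E[f_uh]$ from its expectation when $Y$ is an independent fair coin. Let the oracle return the fair-coin value whenever that is a valid answer, and the true value otherwise.

Fix the algorithm's randomness and run it on fair-coin answers. This determines at most $R$ queries and one output, none of which depends on $u$. Apply (7) to these queries and to the output clipped to $[-1,1]$.

Except with probability $(R+1)/R^2\le2/R$, the real run is identical to this one and the clipped output $h$ has $|\mathbb E[\tau h]|\le1/R$. In that case
$$\mathrm{PEHE}(\hat\tau)\ge\mathbb E\tau^2-2\,\mathbb E[\tau h]\ge\bar\gamma/4-2/R.$$
Averaging over the algorithm's randomness and then fixing a suitable $u$ completes the proof. ∎
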